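# A 0.81-Approximation Algorithm for MAX SAT with Several Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simultaneous MAX SAT, one set of clauses carries ℓ weight functions, each with a target value, and a single truth assignment should do well on all of them. For every fixed ℓ we give a randomized polynomial time algorithm that attains 0.81 times every target whenever the targets can be met together. Clauses may have any length. To our knowledge the best earlier guarantee was 3/4 − ε, for clauses of bounded length. The result strengthens the 0.767 theorem of Asano, Hori, Ono and Hirata in both the ratio and the number of objectives. It does not improve the best known ratio for a single objective, which is slightly above 5/6.

## 1 Introduction

MAX SAT asks for a truth assignment maximizing the total weight of the satisfied clauses. Yannakakis [16] and Goemans and Williamson [11] gave 3/4-approximation algorithms. Asano, Hori, Ono and Hirata [1] obtained 0.767 by combining network flows with semidefinite programming. Avidor, Berkovitch and Zwick [2] later reached 0.7968, and Deng [9] recently proved 0.833334 with computer assistance. Assuming the Unique Games Conjecture and P ≠ NP, the ratio 0.8734 cannot be achieved [7].

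These algorithms run several roundings and keep the best result. That argument does not apply to two weight functions, because they may prefer different roundings. Hyperplane rounding has the same defect: the projection of the vector representing "true" influences all variables at once. For a fixed number of objectives, Glaßer, Reitwießner and Witek [10] obtained the ratio 1/2. Bhangale, Kopparty and Sachdeva [6] obtained 3/4 − ε for clauses of bounded length. For MAX CUT, Bhangale et al. [5] obtained 0.878 − ε, and under the Unique Games Conjecture the simultaneous problem is strictly harder than the ordinary one [4].

In this paper we pass 3/4 for MAX SAT with any fixed number of objectives. We first show that guarantees for a class of threshold roundings carry over from one clause to all objectives. We then give a rounding in this class with guarantee 0.8105, and obtain a randomized 0.81-approximation algorithm. For MAX 2SAT the same method gives 0.940 for any fixed number of objectives. For a single objective our bound falls short of [9].

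Several ingredients come from earlier work. Fixing influential variables and repairing some objectives at the end follows [6], and its combination with a semidefinite hierarchy follows [5]. The conditioning argument is due to Barak, Raghavendra and Steurer [3] and Raghavendra and Tan [15]. The thresholds that preserve marginals are from [15]. Independent flips, analyzed through a quadratic bound on the number of true literals, are used in [9].

## 2 Preliminaries

An instance consists of a set $\mathcal C$ of clauses on $n$ variables, nonnegative rational weight functions $w_1,\dots,w_\ell$, and targets $c_1,\dots,c_\ell$. No variable occurs twice in a clause. Let $C(x)\in\{0,1\}$ be the value of clause $C$ under $x\in\{0,1\}^n$, and let

$$F_j(x)=\sum_{C\in\mathcal C}w_j(C)\,C(x).$$

We assume that some assignment $x^*$ has $F_j(x^*)\ge c_j$ for all $j$. An *$\alpha$-approximation* is an assignment $x$ with $F_j(x)\ge\alpha c_j$ for all $j$. After discarding zero targets and scaling, we may take every $c_j=1$.

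Let $\Phi$ be the standard normal distribution function. For $0<\beta\le1$ and $0\le\theta\le1/2$, the *rule* $R(\beta,\theta)$ takes means $y_u$ and a positive semidefinite covariance matrix with diagonal $\sigma_u^2=y_u(1-y_u)$. It proceeds as follows.

1. Draw jointly Gaussian standard normals $g_u$ with correlations $\rho_{uv}=\mathrm{Cov}(u,v)/(\sigma_u\sigma_v)$. If $\sigma_u=0$, then $g_u$ is independent of the others.
2. Set $x'_u=1$ if and only if $g_u\le\Phi^{-1}\big(\tfrac12+\beta(y_u-\tfrac12)\big)$.
3. Flip each $x'_u$ independently with probability $\theta$.

The rule commutes with negating a variable, so it can be applied directly to literals. We call it *$\alpha$-sound* for a clause $C$ if, for every distribution $\mu$ on the variables of $C$, the rule applied to the means and covariances of $\mu$ satisfies $C$ with probability at least $\alpha\,\mathbb E_\mu[C]$.

We use three standard facts. For standard normals $g,g'$ with correlation $\rho$, Gebelein's inequality states that any square-integrable functions of $g$ and $g'$ have correlation at most $|\rho|$. Plackett's formula [14] states that

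$$\Pr[g\le t,\ g'\le t']-\Phi(t)\Phi(t')=\int_0^\rho\frac{\exp\!\big(-\frac{a^2}{1+s}-\frac{d^2}{1-s}\big)}{2\pi\sqrt{1-s^2}}\,ds,\tag{1}$$

where $a=(t+t')/2$ and $d=(t-t')/2$. Finally, if $\xi,\xi'$ are Gaussian vectors with standard normal coordinates and correlations $\rho_{uv},\rho'_{uv}$, then for every vector $t$ (see [13])

$$\Pr[\xi\le t]-\Pr[\xi'\le t]\le\frac1{2\pi}\sum_{u<v}|\arcsin\rho_{uv}-\arcsin\rho'_{uv}|.\tag{2}$$

The next lemma is the basis of our clause estimate. Raghavendra and Tan [15] obtained it with the constant 0.858 by computer. We give a direct proof of a slightly smaller constant.

**Lemma 1.** *Let $\kappa=0.846$ and $\beta=1$. For every distribution $\mu$ of two bits $X_1,X_2$,*

$$\Pr[x'_1\ne x'_2]\ge\kappa\Pr\nolimits_\mu[X_1\ne X_2].$$

**Proof.** The bits $x'_i$ and $X_i$ have the same mean. If $\rho_{12}\ge0$, Gebelein's inequality gives $\mathrm{Cov}(x'_1,x'_2)\le\mathrm{Cov}(X_1,X_2)$, and the claim holds with constant 1.

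Otherwise negate the second bit. The correlation becomes $\rho>0$, and we must compare the probabilities of equality. Let $y_i=\Phi(t_i)$ and $\Gamma=\mathrm{Cov}(x'_1,x'_2)/(\sigma_1\sigma_2)$. The two probabilities are $e+2\Gamma\sigma_1\sigma_2$ and $e+2\rho\sigma_1\sigma_2$, where $e=y_1y_2+(1-y_1)(1-y_2)$. Thus we need

$$\Gamma\ge\kappa\rho-(1-\kappa)\frac{e}{2\sigma_1\sigma_2}.\tag{3}$$

A square of side $2|t|$ contains a disc of radius $|t|$, so $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Equivalently,

$$\Phi(t)(1-\Phi(t))\le\tfrac14e^{-t^2/2}.\tag{4}$$

Hence the odd function $\Lambda=\log\frac{\Phi}{1-\Phi}$ has derivative at least $2\sqrt{2/\pi}$. With $a=(t_1+t_2)/2$ and $d=(t_1-t_2)/2$, this gives

$$\frac e{2\sigma_1\sigma_2}=\cosh\frac{\Lambda(t_1)+\Lambda(t_2)}2\ge1+\frac4\pi a^2.\tag{5}$$

Since $\Pr_\mu[X_1=X_2=1]\le\min(y_1,y_2)$, we also have $\rho\le\exp(-|\Lambda(t_1)-\Lambda(t_2)|/2)$. Therefore

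$$d^2\le\frac\pi8\log^2\rho\le\frac\pi8\cdot\frac{(1-\rho)^2}\rho.\tag{6}$$

By (1), (4) and $e^{-u}\ge1-u$,

$$\Gamma\ge\frac2\pi\int_0^\rho\Big(1-\frac{a^2}2\cdot\frac{1-s}{1+s}-\frac{d^2}2\cdot\frac{1+s}{1-s}\Big)\frac{ds}{\sqrt{1-s^2}}.$$

For the second term we use $\int_0^1\frac{1-s}{1+s}\frac{ds}{\sqrt{1-s^2}}=2-\frac\pi2$. The third term vanishes if $\rho=1$. For $\rho<1$,

$$(1-\rho)\int_0^\rho\frac{1+s}{1-s}\frac{ds}{\sqrt{1-s^2}}=2\big(\sqrt{1-\rho^2}-1+\rho\big)-(1-\rho)\arcsin\rho\le\rho,$$

because $\sqrt{1-\rho^2}\le1-\rho^2/2$ and $\arcsin\rho\ge\rho$. Together with (6), this yields

$$\Gamma\ge\frac2\pi\arcsin\rho-\frac{1-\rho}8-0.137a^2.$$

The convex function $\frac2\pi\arcsin\rho-0.721\rho$ is minimized where $\sqrt{1-\rho^2}=2/(0.721\pi)$, and its minimum is $-0.0273\ldots>-0.029$. Thus $\Gamma\ge0.846\rho-0.154-0.137a^2$. Since $0.137<0.154\cdot4/\pi$, inequality (5) now gives (3). □

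## 3 An Algorithm for Several Objectives

Throughout this section and the next, fix a rule $R(\beta,\theta)$ with $\theta>0$ that is $\alpha$-sound for all clauses no longer than the longest input clause, where $3/4\le\alpha\le1$. Fix also $0<\varepsilon\le1/10$. Let $K\ge2$ be the least integer with $(1-\theta)^K\le\varepsilon/(4\ell)$, and put

$$\tau=\frac{\theta\varepsilon^2}{32K\ell},\quad b=\Big\lceil\frac K\tau\Big\rceil,\quad M=\Big\lceil\frac{\ell^2}\varepsilon\Big\rceil,\quad\eta=\frac{\varepsilon\theta}K,\quad r=\Big\lceil\Big(\frac{2K^2\ell^2}{\eta\theta^2\varepsilon^2}\Big)^2\Big\rceil.$$

We begin by collecting the influential variables in a set $S$. A clause is *short* if at most $K$ of its variables lie outside the current $S$, and *long* otherwise. An objective is *saturated* once $bM$ literals have been recorded for it.

**Step 0.** Start with $S=\emptyset$. Look for an unsaturated objective $j$ and a literal on a variable outside $S$ such that the short clauses containing this literal have $w_j$-weight at least $\tau$. If there is one, record the literal for $j$, add its variable to $S$, and repeat.

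**Lemma 2.** *At the end of Step 0 the following hold.*

*(a) $|S|\le\ell bM$.*

*(b) If $j$ is unsaturated, the short clauses containing any given variable outside $S$ have $w_j$-weight less than $2\tau$.*

*(c) If $j$ is saturated, its recorded literals can be divided into $M$ blocks on disjoint sets of variables, such that making any one block true ensures $F_j\ge1$.*

**Proof.** Parts (a) and (b) follow from the stopping condition. For (c), divide the literals into blocks of size $b$. Each time a clause contributes to a record, it is short and one of its variables enters $S$. Thus it contributes at most $K$ times. The distinct clauses satisfied by a block therefore weigh at least $b\tau/K\ge1$. □

We will repair the saturated objectives at the end. For the others we try every assignment to $S$, performing Steps 1–4 for each.

Given such an assignment, let $\mathcal S$ consist of the short clauses that it neither satisfies nor falsifies, restricted to the variables outside $S$. Let $B_j$ be the $w_j$-weight of the clauses that are already satisfied or are long. Put

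$$A_j=\sum_{C\in\mathcal S}w_j(C),\qquad D_j(u)=\sum_{C\in\mathcal S:\ u\text{ occurs in }C}w_j(C).$$

For the assignment that agrees with $x^*$, we have $\sum_{C\in\mathcal S}w_j(C)C(x^*)\ge1-B_j$.

The relaxation has an unknown $\tilde{\mathbb E}[\prod_{u\in U}x_u]$ for each set $U$ of at most $r+K$ variables outside $S$, with $\tilde{\mathbb E}[1]=1$. We extend $\tilde{\mathbb E}$ linearly to functions of at most $r+K$ such variables. An *event* is an assignment to some of these variables, identified with its indicator function. With $\delta=\varepsilon2^{-r-1}$, the constraints are as follows.

- (P1) $\tilde{\mathbb E}[E]\ge0$ for every event $E$ on at most $r+K$ variables.
- (P2) For every event $E$ on a set $T$ with $|T|\le r$, the matrix $(\tilde{\mathbb E}[Ex_ux_v])$ is positive semidefinite. Its indices are the variables outside $S\cup T$ and a constant $x_0=1$.
- (P3) For every such $E$ and every unsaturated $j$,
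$$\sum_{C\in\mathcal S}w_j(C)\,\tilde{\mathbb E}[E\,C]\ge\max(1-B_j,0)\,\tilde{\mathbb E}[E]-\delta.$$

**Step 1.** Find a solution of (P1)–(P3).

Suppose that the assignment to $S$ agrees with $x^*$. Consider the distribution that equals $x^*$ with probability $1-\delta/2$ and is uniform otherwise. It satisfies (P1) and (P2) strictly, and (P3) with slack at least $\delta/2$. The feasible set is bounded and contains a ball whose radius has polynomial encoding length. Hence the ellipsoid method finds an exactly feasible point in polynomial time. If it fails, we discard the assignment to $S$.

Conditioning on an event $E$ on at most $r$ variables with $\tilde{\mathbb E}[E]>0$ gives consistent distributions on all sets of at most $K$ variables. By (P2), their covariance matrix $\mathrm{Cov}_E$ is positive semidefinite.

**Lemma 3.** *There is an event $E$ on at most $r$ variables such that $\tilde{\mathbb E}[E]\ge2^{-r-1}$ and, for all $j$,*

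$$\sum_{u,v}D_j(u)D_j(v)\,|\mathrm{Cov}_E(u,v)|\le\frac{\ell K^2A_j^2}{2\sqrt r}.\tag{7}$$

**Proof.** We may assume that some $A_j$ is positive. For each such $j$, let $\pi_j$ be the distribution on variables proportional to $D_j$, and let $\pi$ be the average of these distributions.

Draw $u,v_1,v_2,\dots$ independently from $\pi$. Let $V_t$ be the expected variance of $x_u$ conditioned on $x_{v_1},\dots,x_{v_t}$. Conditioning on a nonconstant bit $x_v$ reduces the expected variance of $x_u$ by $\mathrm{Cov}(u,v)^2/\mathrm{Var}(x_v)\ge4\,\mathrm{Cov}(u,v)^2$.

Since $0\le V_t\le1/4$, some $t<r$ has $V_t-V_{t+1}\le1/(4r)$. Thus there is a set $T$ of at most $t$ variables for which the average of

$$Q(E)=\mathbb E_{u,v\sim\pi}\,\mathrm{Cov}_E(u,v)^2$$

over the events $E$ on $T$, weighted by $\tilde{\mathbb E}[E]$, is at most $1/(16r)$. The events with $Q(E)>1/(4r)$ have total probability at most $1/4$. So do the events of probability below $2^{-r-1}$. Choose an event of neither kind.

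We have $\pi_j\le\ell\pi$, so the Cauchy–Schwarz inequality gives $\mathbb E_{u,v\sim\pi_j}|\mathrm{Cov}_E(u,v)|\le\ell/(2\sqrt r)$. Finally, $\sum_uD_j(u)\le KA_j$. □

**Step 2.** Find such an event by enumeration and condition on it. Then replace every variable whose mean is below $\eta$ or above $1-\eta$ by the nearer constant in all the local distributions.

The replacement sets some rows and columns of the covariance matrix to zero, so the matrix remains positive semidefinite.

**Step 3.** Apply $R(\beta,\theta)$ to all variables outside $S$, including those that are constant in the local distributions.

**Step 4.** Take the saturated objectives one at a time. For each, overwrite the current assignment so that one of its blocks becomes true. Choose a block for which every $F_i$ retains at least the fraction $1-\ell/M$ of its current value.

**Lemma 4.** *Step 4 can always be carried out. Afterwards each saturated objective has value at least $1-\varepsilon$, and each objective has at least $1-\varepsilon$ times its value after Step 3.*

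**Proof.** If overwriting a block falsifies a satisfied clause, then all true literals of that clause were on the variables of the block. Hence different blocks falsify disjoint sets of clauses. For each $i$, fewer than $M/\ell$ blocks can lose more than $\ell F_i/M$, so one of the $M$ blocks is acceptable for all $i$. There are at most $\ell$ repairs, and $(1-\ell/M)^\ell\ge1-\varepsilon$. Lemma 2(c) completes the proof. □

Among the assignments produced, the algorithm returns one maximizing $\min_jF_j$.

## 4 Analysis

Assume that the assignment to $S$ agrees with $x^*$. For an unsaturated objective $j$, let $Y_j$ be the $w_j$-weight of the clauses of $\mathcal S$ satisfied in Step 3, and put $m_j=B_j+\mathbb E Y_j$.

**Lemma 5.** *For every unsaturated $j$,*

$$m_j\ge\frac{1-\varepsilon}{1+\varepsilon}\,\alpha\qquad\text{and}\qquad\mathrm{Var}(Y_j)\le\frac{\varepsilon^2m_j^2}{4\ell}.$$

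**Proof.** For $C\in\mathcal S$, let $z_C=\tilde{\mathbb E}[EC]/\tilde{\mathbb E}[E]$, and let $p_C$ be the probability that Step 3 satisfies $C$. The replacement in Step 2 lowers the local probability of $C$ by at most $K\eta=\varepsilon\theta$. Soundness therefore gives $p_C\ge\alpha(z_C-\varepsilon\theta)$. The flips ensure $p_C\ge\theta$, so $(1+\varepsilon)p_C\ge\alpha z_C$.

By (P3) and Lemma 3, $\sum_Cw_j(C)z_C\ge1-B_j-\varepsilon$. This proves the first assertion. In particular $m_j\ge1/2$. The bound $p_C\ge\theta$ also gives $A_j\le m_j/\theta$.

We now bound the variance. By Lemma 2(b), pairs of clauses sharing a variable contribute at most

$$2K\tau A_j\le\frac{4K\tau}\theta\,m_j^2=\frac{\varepsilon^2m_j^2}{8\ell}.$$

Given $g$, the probability that a clause fails is

$$\prod_{\text{literals}}\big(\theta+(1-2\theta)\,\mathbf 1[\text{the literal is false in }x']\big).$$

This is a nonnegative combination of indicators of Gaussian orthants, with coefficients summing to at most 1. Clauses $C,C'$ on disjoint variables use independent flips. Apply (2), comparing $g$ with the vector in which the coordinates of $C$ are made independent of those of $C'$. This gives

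$$\mathrm{Cov}\big(C(x),C'(x)\big)\le\frac14\sum_{u\in C,\ v\in C'}|\rho_{uv}|.$$

After Step 2, every nonconstant variable has $\sigma_u^2\ge\eta/2$. Thus $|\rho_{uv}|\le2|\mathrm{Cov}_E(u,v)|/\eta$ for $u\ne v$. By (7), the disjoint pairs contribute at most

$$\frac{\ell K^2A_j^2}{4\eta\sqrt r}\le\frac{\ell K^2m_j^2}{4\eta\theta^2\sqrt r}\le\frac{\varepsilon^2m_j^2}{8\ell}.$$

Adding the two contributions proves the lemma. □

**Lemma 6.** *With probability at least $1/2$, the algorithm returns a $(1-5\varepsilon)\alpha$-approximation. For fixed $\beta,\theta,\varepsilon$, it runs in time $N^{\mathrm{poly}(\ell)}$, where $N$ is the input length.*

**Proof.** Let $j$ be unsaturated. By Lemma 5 and Chebyshev's inequality, $Y_j<\mathbb EY_j-\varepsilon m_j$ has probability at most $1/(4\ell)$.

Each long clause fails with probability at most $(1-\theta)^K\le\varepsilon/(4\ell)$, and the long clauses weigh at most $B_j\le m_j$. By Markov's inequality, the failed long clauses weigh more than $\varepsilon m_j$ with probability at most $1/(4\ell)$.

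Thus, with probability at least $1/2$, every unsaturated objective has $F_j\ge(1-2\varepsilon)m_j$ after Step 3. By Lemmas 4 and 5, every objective then ends with value at least

$$\frac{(1-\varepsilon)^2(1-2\varepsilon)}{1+\varepsilon}\,\alpha\ge(1-5\varepsilon)\alpha.$$

Both $r$ and $|S|$ are bounded by polynomials in $\ell$, which gives the running time. □

As usual, Step 3 can be simulated in finite precision with exponentially small error in total variation. The output can be checked against the targets, so repetition makes the failure probability exponentially small.

## 5 0.81-Approximation Algorithm

It remains to exhibit a sound rule. Put $\alpha=0.8105$ and $\theta=1-\alpha=0.1895$.

**Lemma 7.** *The rule $R(1,\theta)$ is $\alpha$-sound for clauses of every length.*

**Proof.** Consider a clause with $k$ literals and a distribution $\mu$ on its variables. Let $I$ be the number of true literals under $\mu$, and let $z=\Pr_\mu[I\ge1]$. Let $J$ be the number of true literals under $x'$. With $q=\theta/\alpha=0.233805\ldots$, the rule fails with probability $\alpha^k\,\mathbb E[q^J]$.

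The thresholds preserve means, and $J(k-J)$ counts the pairs of literals with different values. Hence Lemma 1 gives

$$\mathbb EJ=\mathbb EI,\qquad\mathbb E[J(k-J)]\ge\kappa\,\mathbb E[I(k-I)].\tag{8}$$

We will find $G_k$ such that

$$\mathbb E[1-q^J]\ge G_kz\qquad\text{and}\qquad\alpha^k(1-G_k)\le\theta.\tag{9}$$

This suffices, because the probability of success is then at least

$$1-\alpha^k+\alpha^kG_kz\ge\big(1-\alpha^k(1-G_k)\big)z\ge\alpha z.$$

For $k=1$, take $G_1=1-q$. Both parts of (9) hold with equality.

For $k=2$, we have the identity

$$1-q^J=\frac{1-q^2}2\,J+\frac{(1-q)^2}2\,J(2-J).$$

By (8) we may take $G_2=\frac12\big(1-q^2+\kappa(1-q)^2\big)>0.72$. Then $\alpha^2(1-G_2)<0.184$.

For $k\ge3$, define

$$\lambda_k=\min_{1\le i\le k}\frac{1-q^i}{i(k-i+\kappa)}.$$

Then $1-q^J\ge\lambda_k\big(\kappa J+J(k-J)\big)$. By (8), and since $i(k+1-i)\ge k$ for $1\le i\le k$,

$$\mathbb E[1-q^J]\ge\kappa\lambda_k\,\mathbb E[I(k+1-I)]\ge\kappa k\lambda_kz.$$

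So we take $G_k=\kappa k\lambda_k$. For $k=3$ and $k=4$, the minimum defining $\lambda_k$ is attained at $i=2$.

For $k\ge5$ we have $\lambda_k\ge3.78/(k+\kappa)^2$. For $i\ge2$ this follows from $1-q^i>0.945$ and $i(k-i+\kappa)\le(k+\kappa)^2/4$. For $i=1$ it follows from $1-q>0.766$ and $(k+\kappa)^2/(k+\kappa-1)>7$. We obtain the following bounds.

| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $G_k\ge$ | 0.649 | 0.562 | 0.467 | 0.409 | 0.363 |
| $\alpha^k\le$ | 0.5325 | 0.4316 | 0.3498 | 0.2835 | 0.2298 |
| $\alpha^k(1-G_k)\le$ | 0.1870 | 0.1891 | 0.1865 | 0.1676 | 0.1464 |

Every entry in the last row is below $\theta$. For $k\ge8$, we already have $\alpha^k<0.187<\theta$. Thus (9) holds for all $k$. □

Now apply Lemma 6 with $\varepsilon=10^{-4}$. Since $0.8105\,(1-5\varepsilon)>0.81009$, we have our main result.

**Theorem 1.** *For every fixed $\ell$ there is a randomized polynomial time algorithm with the following property. Suppose we are given clauses of arbitrary lengths, $\ell$ nonnegative weight functions, and targets $c_1,\dots,c_\ell$ that some truth assignment meets. Then, with high probability, the algorithm finds a truth assignment $x$ with*

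$$F_j(x)\ge0.81\,c_j\qquad\text{for all }j=1,\dots,\ell.$$

Trying equal targets on a geometric grid of ratio $1+10^{-4}$ also gives a 0.81-approximation for maximizing $\min_jF_j(x)$, with no targets supplied. For $\ell=1$ this is ordinary MAX SAT.

Lemma 6 applies to other rules as well. Let $\beta_{\rm LLZ}=0.9401656\ldots$. Brakensiek, Huang and Zwick [8], completing the analysis of Lewin, Livnat and Zwick [12], proved that $R(\beta_{\rm LLZ},0)$ is $\beta_{\rm LLZ}$-sound for clauses with at most two literals. When a variable is constant under $\mu$, this is immediate from the marginals.

A satisfied clause survives the flips with probability at least $1-\theta$. Hence $R(\beta_{\rm LLZ},\theta)$ is $(1-\theta)\beta_{\rm LLZ}$-sound for these clauses. Taking $\theta$ small in Lemma 6 gives the following.

**Theorem 2.** *If every clause has at most two literals, then for every fixed $\varepsilon>0$ the constant $0.81$ in Theorem 1 can be replaced by $\beta_{\rm LLZ}-\varepsilon$.*

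Under the Unique Games Conjecture, exceeding $\beta_{\rm LLZ}$ is NP-hard even for $\ell=1$ [8].

## 6 Concluding Remarks

For a fixed number of objectives, we have obtained the ratio 0.81 for MAX SAT and, under the Unique Games Conjecture, the best possible ratio for MAX 2SAT. Some restriction on $\ell$ is needed: under the Exponential Time Hypothesis, no positive ratio is achievable in polynomial time when $\ell=\omega(\log n)$ [6].

We have not matched the single-objective ratio of [9]. Its rounding makes random choices shared by all variables, so the variance bound of Lemma 5 does not apply to it. It remains open whether simultaneous MAX SAT, like simultaneous MAX CUT, is strictly harder to approximate than its single-objective version.

## References

[1] T. Asano, K. Hori, T. Ono and T. Hirata, Approximation algorithms for MAX SAT: semidefinite programming and network flows approach, *RIMS Kôkyûroku* 1004 (1997), pp. 90–108.

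[2] A. Avidor, I. Berkovitch and U. Zwick, Improved approximation algorithms for MAX NAE-SAT and MAX SAT, In *Proc. WAOA*, 2005.

[3] B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, In *Proc. FOCS*, 2011.

[4] A. Bhangale and S. Khot, Simultaneous Max-Cut is harder to approximate than Max-Cut, In *Proc. CCC*, 2020.

[5] A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva and D. Thiruvenkatachari, Near-optimal approximation algorithm for simultaneous Max-Cut, In *Proc. SODA*, 2018.

[6] A. Bhangale, S. Kopparty and S. Sachdeva, Simultaneous approximation of constraint satisfaction problems, In *Proc. ICALP*, 2015.

[7] J. Brakensiek, N. Huang, A. Potechin and U. Zwick, No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP, arXiv:2611.38240, 2026.

[8] J. Brakensiek, N. Huang and U. Zwick, Tight approximability of MAX 2-SAT and relatives, under UGC, In *Proc. SODA*, 2024.

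[9] B. Deng, A 5/6-approximation algorithm for general weighted MAX-SAT, arXiv:2612.14603, 2026.

[10] C. Glaßer, C. Reitwießner and M. Witek, Applications of discrepancy theory in multiobjective approximation, In *Proc. FSTTCS*, 2011.

[11] M. X. Goemans and D. P. Williamson, New 3/4-approximation algorithms for the maximum satisfiability problem, *SIAM J. Discrete Math.* 7 (1994), pp. 656–666.

[12] M. Lewin, D. Livnat and U. Zwick, Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems, In *Proc. IPCO*, 2002.

[13] W. V. Li and Q.-M. Shao, A normal comparison inequality and its applications, *Probab. Theory Related Fields* 122 (2002), pp. 494–508.

[14] R. L. Plackett, A reduction formula for normal multivariate integrals, *Biometrika* 41 (1954), pp. 351–360.

[15] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, In *Proc. SODA*, 2012.

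[16] M. Yannakakis, On the approximation of maximum satisfiability, *J. Algorithms* 17 (1994), pp. 475–502.
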